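\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Dm}{D_{\max}^{\sqrt{\eps}}}
\newcommand{\Cp}{C_{\mathrm{per}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\numberwithin{equation}{section}
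\allowdisplaybreaks

\begin{document}

\title[Asymptotic equipartition beyond second order]{Asymptotic equipartition beyond second order for states on von Neumann algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The asymptotic equipartition property describes the smooth max relative entropy of $n$ copies of a pair $\rho,\sigma$. For smoothing in purified distance with a fixed error, Fawzi, Gao and Rahaman found the terms of order $n$ and $\sqrt n$ on a general von Neumann algebra, assuming that the log-likelihood has a finite third moment. Their remainder is $O(\log n)$.

Under the same assumption we prove that the remainder is $O(1)$ if $\rho$ and $\sigma$ commute, and $-\frac12\log n+O(1)$ if they do not. When the log-likelihood is also non-lattice, we compute the constant term and leave an error $o(1)$. For noncommuting pairs this constant involves the relative entropy of two bosonic Gaussian states, which we express through a family of skew informations.
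\end{abstract}

\maketitle

\section{Introduction}

Given $n$ independent samples, the logarithm of the likelihood ratio of two probability distributions is a sum of i.i.d.\ random variables. The Asymptotic Equipartition Property (AEP) is the law of large numbers for this sum, and the central limit theorem and the Edgeworth expansion are successive refinements of it. For quantum states $\rho$ and $\sigma$, the quantiles of the sum are replaced by one-shot divergences. One of these is the smooth max relative entropy
\[
\Dm(\rho\|\sigma)=\log\inf\{\lambda>0:\ 0\le\rho'\le\lambda\sigma,\ \rho'(1)\le1,\ F(\rho,\rho')^2\ge1-\eps\ \text{ for some }\rho'\},
\]
where $F$ is the fidelity, so that $\sqrt\eps$ is the error in purified distance. Another is the hypothesis testing relative entropy $D_H^\eps$.

The quantum AEP of Tomamichel, Colbeck and Renner \cite{TCR} was refined by Tomamichel and Hayashi \cite{TH} to
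\begin{equation}\label{eq:old}
\Dm(\rho^{\otimes n}\|\sigma^{\otimes n})=nD-\sqrt{nV}\,\Phi^{-1}(\eps)+O(\log n).
\end{equation}
Here $D$ is the relative entropy, $V$ is the information variance and $\Phi$ is the standard normal distribution function. Khatri, Kaur, Guha and Wilde \cite{KKGW} extended \eqref{eq:old} to separable Hilbert spaces. Fawzi, Gao and Rahaman \cite[Theorem 1.1]{FGR} proved it for general von Neumann algebras under a third moment condition. These proofs pass through the expansion of $D_H^\eps$ \cite{TH,Li,PW}.

For $D_H^\eps$ in finite dimensions, the logarithmic term is now known. It equals $+\frac12\log n$ whenever $V>0$, with the converse due to Cheng and Liu \cite{CL} and achievability due to Grootveld and Wilde \cite{GW}. This does not settle the question for $\Dm$. Together with the tight one-shot relations of Regula, Lami and Datta \cite[Theorems 4, 5 and 12]{RLD}, it places the remainder in \eqref{eq:old} between $-\frac12\log n-O(1)$ and $O(1)$, again in finite dimensions. The different regime of exponentially small $\eps$ is studied in \cite{LYH} and, for von Neumann algebras, in \cite{LQZ}.

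\subsection{Our results}

We show that both ends of this interval occur, and that nothing in between does. Let $\rho$ be a normal state and $\sigma$ a normal positive functional on a von Neumann algebra $\M$, with supports $s(\rho)\le s(\sigma)$. Passing to $s(\sigma)\M s(\sigma)$, we take $\sigma$ to be faithful. Let $\xi$ be the vector implementing $\rho$ in the natural cone, and let $L=\log\Delta_{\rho,\sigma}$. We regard $L$ as a random variable through its spectral measure in $\xi$ and call it the log-likelihood. For matrices it is the Nussbaum--Szko\l a variable \cite{NS}. Put
\[
D=\E L,\qquad V=\E(L-D)^2,\qquad T=\E(L-D)^3 .
\]
All logarithms are natural. Let $\T\subset\R$ be the closed subgroup of those $t$ for which $\rho$ is invariant under the modular automorphism of $\sigma$ at time $t$. We say that $\rho$ and $\sigma$ \emph{commute} if $\T=\R$. For density matrices this means $\rho\sigma=\sigma\rho$.

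\begin{theorem}[Third-order $D_{\max}$ AEP]\label{thm:third}
Let $\M,\rho,\sigma$ be as above, and assume that $\E|L|^3<\infty$. For every $\eps\in(0,1)$, as $n\to\infty$,
\[
\Dm(\rho^{\otimes n}\|\sigma^{\otimes n})=nD-\sqrt{nV}\,\Phi^{-1}(\eps)-\alpha\log n+O(1),
\]
where $\alpha=0$ if $\rho$ and $\sigma$ commute and $\alpha=\frac12$ otherwise. The implied constant depends only on $\rho$, $\sigma$ and $\eps$.
\end{theorem}

Since $\E e^{-L}\le\sigma(1)$, the hypothesis is equivalent to that of \cite[Theorem 1.1]{FGR}. The commuting case is a classical computation. To our knowledge the noncommuting case is new even for mixed states of a qubit. Noncommutativity is known to affect the constant prefactor in symmetric hypothesis testing \cite{NBHWX}. Here it changes the power of $n$.

Our second result gives the constant term when $L$ is \emph{non-lattice}, that is, when $|\E e^{itL}|<1$ for all $t\ne0$. This is the usual condition for an Edgeworth expansion. For $0<\theta<1$ define
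\begin{equation}\label{eq:I}
I(\theta)=V-\sup_{0\ne a\in s(\rho)\M s(\rho)}\frac{|\lan a\xi,(L-D)\xi\ran|^2}{\theta\rho(a^*a)+(1-\theta)\rho(aa^*)} .
\end{equation}
For a density matrix $\rho=\sum_i r_i|i\ran\lan i|$, the Cauchy--Schwarz inequality evaluates the supremum and gives
\[
I(\theta)=\sum_{r_i+r_j>0}\frac{\theta(1-\theta)(r_i-r_j)^2}{\theta r_i+(1-\theta)r_j}\,|\lan i|\log\sigma|j\ran|^2 .
\]
This is a metric adjusted skew information of $\log\sigma$ in the sense of Hansen \cite{Han}.

For a noncommuting pair, either $\T=\{0\}$ or $\T=\frac{2\pi}{d}\Z$ for some $d>0$. In the first case put $\Cp=0$. In the second, which includes all noncommuting qubit pairs, put
\begin{equation}\label{eq:Cper}
\Cp=\frac1d\int_0^d g(z)\log g(z)\,dz,\qquad g(z)=\sum_{j\in\Z}\frac{d}{4\cosh^2\frac{z+jd}{2}} .
\end{equation}

\begin{theorem}[The constant term]\label{thm:const}
In the setting of Theorem \ref{thm:third}, assume also that $L$ is non-lattice, and let $x=\Phi^{-1}(1-\eps)$. Then
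\[
\Dm(\rho^{\otimes n}\|\sigma^{\otimes n})=nD+\sqrt{nV}\,x-\alpha\log n+\frac{T}{6V}(x^2-1)-\log(1-\eps)+c_*+o(1).
\]
If $\rho$ and $\sigma$ commute, then $c_*=-3$. Otherwise
\[
c_*=-\frac32-\frac12\int_0^1\log\big(2\pi I(\theta)\big)\,d\theta-\frac{x^2-1}{2V}\int_0^1I(\theta)\,d\theta+\Cp ,
\]
and the integrals are finite.
\end{theorem}

The proofs use neither hypothesis testing nor Haagerup reduction. In Section \ref{sec:oneshot} we compare smoothing with the distance from $\xi$ to an operator norm ball applied to $\sigma^{1/2}$, and we write the dual of this problem as a Fourier integral. The integrand is controlled by
\[
w(t)=\tr(\rho^{1/2}\sigma^{it}\rho^{1/2}\sigma^{-it}).
\]
This function is multiplicative under tensor products, and it is identically $1$ only for commuting pairs. For any other pair its powers concentrate on intervals of length $n^{-1/2}$, which produces the term $-\frac12\log n$ in Section \ref{sec:third}. A gain of $n^{-1/2}$ for noncommuting states also drives the achievability proof of \cite{GW}, where it is obtained from Schur--Weyl duality. In Section \ref{sec:const} we find the limit of the dual problem by a central limit argument. Section \ref{sec:app} compares the result with hypothesis testing. We do not treat the constant term for lattice $L$, or the channel theorems of \cite{FGR}.

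\section{Preliminaries on von Neumann algebras}

\subsection{Relative modular operators}
We use Haagerup's spaces $L_p(\M)$ and refer to \cite{Terp,Hiai} for the facts in this paragraph. For matrices, all formulas can be read with the usual trace. We identify $\omega\in\M_*^+$ with its density in $L_1(\M)$. The standard Hilbert space is $H=L_2(\M)$, with $\lan\zeta,\zeta'\ran=\tr(\zeta^*\zeta')$ and $J\zeta=\zeta^*$. Imaginary powers are taken on supports. For $\omega,\tau\in\M_*^+$ the cocycle $\omega^{it}\tau^{-it}$ is a contraction in $\M$. The relative modular operator acts on $Hs(\tau)$ and satisfies
\[
\Delta_{\omega,\tau}^{it}\zeta=\omega^{it}\zeta\tau^{-it},\qquad \Delta_{\omega,\tau}^{1/2}\,a\tau^{1/2}=\omega^{1/2}a\,s(\tau)\quad(a\in\M),
\]
and $\M\tau^{1/2}$ is a core for $\Delta_{\omega,\tau}^{1/2}$. If $\tau\le\lambda\omega$, then $\tau^{1/2}=c\,\omega^{1/2}$ for some $c\in\M$ with $\|c\|^2\le\lambda$. All these objects factorize over tensor products.

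Part i) of the next lemma is the quadratic formula behind Kosaki's variational expression for the relative entropy \cite{Kos}.

\begin{lemma}\label{lem:basic}
Let $\omega,\tau\in\M_*^+$ and $\Delta=\Delta_{\omega,\tau}$.
\begin{enumerate}
\item[i)] For $\zeta\in Hs(\tau)$ and $a\in\M$,
\[
\|\zeta-a\tau^{1/2}\|^2+\omega(aa^*)\ge\Big\lan\zeta,\frac{\Delta}{1+\Delta}\zeta\Big\ran+\|a\tau^{1/2}-(1+\Delta)^{-1}\zeta\|^2 .
\]
The infimum of the left side over $a$ equals the first term on the right. In particular that term is increasing in $\omega$.
\item[ii)] If $\tau\le\lambda\omega$, then the spectral measure $\nu$ of $\log\Delta$ in $\tau^{1/2}$ is carried by $\R$ and satisfies $\int e^z\,d\nu\le\omega(1)$ and $\int e^{-z}\,d\nu\le\lambda\tau(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi=a\tau^{1/2}$. Then $\omega(aa^*)\ge\|\Delta^{1/2}\phi\|^2$, with equality if $a=as(\tau)$. Now i) follows from the core property and the identity
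\[
\|\zeta-\phi\|^2+\|\Delta^{1/2}\phi\|^2=\Big\lan\zeta,\frac{\Delta}{1+\Delta}\zeta\Big\ran+\big\|(1+\Delta)^{1/2}\big(\phi-(1+\Delta)^{-1}\zeta\big)\big\|^2 .
\]
For ii), use $\Delta^{1/2}\tau^{1/2}=\omega^{1/2}s(\tau)$ and $\Delta^{1/2}c^*\tau^{1/2}=\tau^{1/2}$, with $c$ as above.
\end{proof}

\subsection{Relative entropies}
The fidelity is $F(\rho,\rho')=\|\rho'^{1/2}\rho^{1/2}\|_1$, and Araki's relative entropy is $D(\tau\|\omega)=-\lan\tau^{1/2},\log\Delta_{\omega,\tau}\,\tau^{1/2}\ran$. From now on $\rho$ is a state, $\sigma$ is faithful, $\xi=\rho^{1/2}$ and $P=s(\rho)$. Define
\[
u_t=\rho^{it}\sigma^{-it}\in\M,\qquad \psi_t=\rho^{1/4}u_t\rho^{1/4}\in PHP .
\]
Cyclicity of the trace gives
\begin{equation}\label{eq:psi}
\xi u_t=e^{itL}\xi,\qquad \lan\xi,\psi_t\ran=\E e^{itL},\qquad \|\psi_t\|^2=w(t)=\lan\xi,\Delta_{\sigma,\sigma}^{it}\xi\ran ,
\end{equation}
and, for every $a\in\M$,
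\begin{equation}\label{eq:KMS}
\|\rho^{1/4}a\rho^{1/4}\|^2=\lan a\xi,\xi a\ran\le\|a\xi\|\,\|\xi a\| .
\end{equation}
By \eqref{eq:psi} we have $0\le w\le1$ and $\T=\{t:w(t)=1\}$. Moreover $|\E e^{itL}|^2\le w(t)$, so $V>0$ for every noncommuting pair. We write $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. The log-likelihood $L_n$ of this pair is a sum of $n$ independent copies of $L$.

\subsection{Fluctuation algebra}\label{sec:fock}
This subsection is needed only in Section \ref{sec:const}. It is a Fock space form of the noncommutative central limit theorem; compare \cite{GVV}.

Let $\N=P\M P$, $K=PHP$ and $K_0=K\ominus\mathbb C\xi$. Let $\F$ be the symmetric Fock space over $K_0$, with vacuum $\Omega$ and exponential vectors $\Exp(\zeta)=\bigoplus_j\zeta^{\otimes j}/\sqrt{j!}$. We identify the symmetric subspace of $K^{\otimes n}$ with the subspace $\F_n\subset\F$ of at most $n$ particles, through the isometry
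\[
(\xi+\zeta)^{\otimes n}\longmapsto\bigoplus_{j\le n}\tbinom nj^{1/2}\zeta^{\otimes j},\qquad\zeta\in K_0 .
\]
For $\phi_n\in K$, dominated convergence in $j$ shows that
\begin{equation}\label{eq:coh}
\sqrt n(\phi_n-\xi)\to\zeta\ \text{ and }\ n(\lan\xi,\phi_n\ran-1)\to c\quad\Longrightarrow\quad\phi_n^{\otimes n}\to e^c\Exp(\zeta).
\end{equation}
For an operator $a_n$ on $K^{\otimes n}$, let $\tilde a_n$ be its compression to $\F_n$, extended by zero to $\F$.

For $A=A^*\in\N$ with $\rho(A)=0$, put $W_n(A)=(e^{iA/\sqrt n})^{\otimes n}$. Apply \eqref{eq:coh} to $e^{iA/\sqrt n}(\xi+\zeta/\sqrt n)$. It follows that $\tilde W_n(A)$ converges $*$-strongly to the Weyl operator
\[
W(A)\Exp(\zeta)=e^{-\rho(A^2)/2+i\lan A\xi,\zeta\ran}\Exp(\zeta+iA\xi).
\]
Let $\A$ be the von Neumann algebra generated by the $W(A)$. The vacuum is cyclic and separating for $\A$, and its modular operator $\Delta_\infty$ and conjugation $J_\infty$ are the second quantizations of $\Delta_{\rho,\rho}|_{K_0}$ and $J|_{K_0}$ \cite{EO}. On $\F_n$ they therefore agree with the modular data $\Delta_n,J_n$ of $\rho_n$ on $\N^{\otimes n}$. We write $\rho_\infty$ for the vacuum state on $\A$.

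Given a free ultrafilter $\U$ and a bounded sequence $a_n\in\N^{\otimes n}$, let
\[
\Theta((a_n))=\lim_{\U}\tilde a_n\qquad\text{(weak operator limit)}.
\]
The map $\Theta$ is unital and completely positive. The unitaries $W_n(A)$ and $J_nW_n(A)J_n$ are reduced by $\F_n$. Hence the sequences $(W_n(A))$ lie in the multiplicative domain of $\Theta$, and the range of $\Theta$ commutes with every $J_\infty W(A)J_\infty$. So $\Theta$ takes its values in $\A$. A \emph{Weyl polynomial} is a finite sum $a=\sum_jc_jW(A_j)$, and its \emph{lift} is the sequence $a^{(n)}=\sum_jc_jW_n(A_j)$. By Kaplansky's theorem, Weyl polynomials are $\sigma$-strong$^*$ dense in $\A$.

\section{One-shot estimates for $D_{\max}$}\label{sec:oneshot}

No moment assumptions are made in this section. For $\lambda>0$ and $\omega\in\M_*^+$ define
\[
\delta(\lambda)=\min_{a\in\M,\ \|a\|^2\le\lambda}\|\xi-a\sigma^{1/2}\|^2,\qquad G(\omega)=\Big\lan\xi,\frac{\Delta_{\omega,\sigma}}{1+\Delta_{\omega,\sigma}}\xi\Big\ran .
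\]
The minimum exists by weak$^*$ compactness. It is less than $1$ because $\lan\xi,\sigma^{1/2}\ran>0$. Also put
\[
f(z)=\frac{e^z}{1+e^z},\qquad k(t)=\frac{t}{2\sinh\pi t},\qquad Q(\gamma)=G(e^{-\gamma}\rho)=\E f(L-\gamma).
\]
The aim of this section is the following comparison of $\delta$ with the classical quantity $Q$.

\begin{theorem}\label{thm:oneshot}
Let $\kappa=\int_\R k(t)\sqrt{w(t)}\,dt$. For all $\gamma\in\R$ and $\mu\ge\kappa$,
\[
|\delta(\mu e^\gamma)-Q(\gamma)|\le4\mu .
\]
\end{theorem}

We first dualize $\delta$ and relate it to smoothing.

\begin{lemma}\label{lem:dual}
Let $\lambda>0$ and $\eps\in(0,1)$.
\begin{enumerate}
\item[i)] $\delta(\lambda)=\max_{\omega\in\M_*^+}\{G(\omega)-\lambda\omega(1)\}$.
\item[ii)] If $\delta(\lambda)>\eps$, then $\Dm(\rho\|\sigma)\ge\log\frac{\lambda}{1-\eps}$.
\item[iii)] If $\delta(\lambda)\le\eps$, then $\Dm(\rho\|\sigma)\le\log\frac{(1-\eps)\lambda}{(1-\delta(\lambda/4))^2}$.
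\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi=a_0\sigma^{1/2}$ attain $\delta(\lambda)$, and let $\zeta=\xi-\phi$. By optimality, $a_0$ maximizes $\re\lan\zeta,a\sigma^{1/2}\ran$ over $\|a\|^2\le\lambda$. Hence $b:=\lan\zeta,\phi\ran=\sqrt\lambda\,\|\sigma^{1/2}\zeta^*\|_1$. Expanding the square gives
\begin{equation}\label{eq:tangent}
\|\xi-a\sigma^{1/2}\|^2\ge\delta(\lambda)+2b-2\re\lan\zeta,a\sigma^{1/2}\ran\qquad(a\in\M).
\end{equation}

i) By Lemma \ref{lem:basic} i), $G(\omega)\le\delta(\lambda)+\lambda\omega(1)$ for every $\omega$. For equality, take the polar decomposition $\sigma^{1/2}\zeta^*=\sqrt\lambda\,v\omega$, so that $b=\lambda\omega(1)$. Then
\[
2|\lan\zeta,a\sigma^{1/2}\ran|=2\sqrt\lambda\,|\omega(av)|\le\omega(aa^*)+\lambda\omega(1).
\]
Inserting this in \eqref{eq:tangent} and using Lemma \ref{lem:basic} i) again gives $G(\omega)\ge\delta(\lambda)+\lambda\omega(1)$.

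ii) Suppose that $\rho'(1)\le1$, $F(\rho,\rho')^2\ge1-\eps$ and $\rho'\le\frac{\lambda}{1-\eps}\sigma$. Write $\rho'^{1/2}=c\sigma^{1/2}$ with $\|c\|^2\le\frac\lambda{1-\eps}$, and choose a contraction $v$ with $\lan\xi,v\rho'^{1/2}\ran=F(\rho,\rho')$. Then $a=\sqrt{1-\eps}\,vc$ satisfies $\|a\|^2\le\lambda$ and
\[
\|\xi-a\sigma^{1/2}\|^2\le1-2(1-\eps)+(1-\eps)=\eps .
\]
So no such $\rho'$ exists when $\delta(\lambda)>\eps$.

iii) Taking $\|a\|^2\le\lambda/4$ in \eqref{eq:tangent} gives $\delta(\lambda/4)\ge\delta(\lambda)+b$. Therefore
\[
m:=\lan\xi,\phi\ran=1-\delta(\lambda)-b\ge1-\delta(\lambda/4).
\]
Also $\delta(\lambda)\le\eps$ implies $2m\ge1-\eps+\|\phi\|^2\ge2\sqrt{1-\eps}\,\|\phi\|$. So $\phi'=\sqrt{1-\eps}\,\phi/m$ has norm at most $1$. The substate $\rho'=\phi'^*\phi'$ satisfies $\rho'\le(1-\eps)\lambda m^{-2}\sigma$. The polar decomposition of $\phi'$ gives $F(\rho,\rho')\ge\lan\xi,\phi'\ran=\sqrt{1-\eps}$.
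\end{proof}

Next we express $G$ through cocycles. Writing a resolvent as an integral of imaginary powers is a standard device of Tomita--Takesaki theory.

\begin{lemma}\label{lem:fourier}
Let $\omega\ge\rho$, and put $N=3+\log(1+\omega(1))$. For $t\ne0$ define
\[
v_t=\omega^{it}\rho^{-it},\qquad\eta_t=\rho^{1/4}\,\frac{v_t-P}{it}\,\rho^{1/4}.
\]
Then $\|\eta_t\|\le N$ and $\|\eta_t-\eta_{t'}\|\le N^{3/2}|t-t'|^{1/2}$. In particular $\eta_0=\lim_{t\to0}\eta_t$ exists. For all $\gamma\in\R$,
\begin{equation}\label{eq:fourier}
G(e^{-\gamma}\omega)-Q(\gamma)=\int_\R k(t)\,e^{-it\gamma}\tr(\eta_t\psi_t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Regard $X=\log\Delta_{\omega,\rho}$ as a random variable in the vector $\xi$. By Lemma \ref{lem:basic} ii), $\Prob(|X|>z)\le(1+\omega(1))e^{-z}$. Thus $|X|$ is stochastically dominated by $\log(1+\omega(1))$ plus a standard exponential variable. Since $24^{1/4}<3$, we get $\|X\xi\|\le N$ and $\|X^2\xi\|\le N^2$.

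Let $a_t=(v_t-P)/(it)$. Then $a_t\xi=\int_0^1e^{irtX}X\xi\,dr$, so
\[
\|a_t\xi\|\le N,\qquad\|(a_t-a_{t'})\xi\|\le\tfrac12N^2|t-t'| .
\]
Conjugation by $\rho^{it}$ is isometric on $PHP$, and
\[
\rho^{-it}\,\xi(v_t-P)\,\rho^{it}=\big(P(v_{-t}-P)\xi\big)^* .
\]
Hence $\|\xi a_t\|\le N$ as well. The two bounds on $\eta_t$ follow from \eqref{eq:KMS}.

The classical integral $\int_0^\infty\frac{\sin tz}{\sinh\pi t}\,dt=\frac12\tanh\frac z2$ gives
\begin{equation}\label{eq:logistic}
f(z)=\frac12+\lim_{r\downarrow0}\int_{|t|>r}k(t)\,\frac{e^{itz}}{it}\,dt .
\end{equation}
The truncated integrals are bounded uniformly in $r$ and $z$, by the second mean value theorem. Since $\xi$ lies in the supports of $\Delta_{\omega,\sigma}$ and $\Delta_{\rho,\sigma}$, we may apply \eqref{eq:logistic} to $\log\Delta_{\omega,\sigma}-\gamma$ and to $L-\gamma$. Subtracting, and using
\[
\lan\xi,(\Delta_{\omega,\sigma}^{it}-\Delta_{\rho,\sigma}^{it})\xi\ran=\tr\big(\xi(v_t-P)\xi u_t\big)=it\tr(\eta_t\psi_t),
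\]
we obtain \eqref{eq:fourier}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneshot}]
By Lemma \ref{lem:dual} i),
\begin{equation}\label{eq:scaled}
\delta(\mu e^\gamma)=\max_{\omega\in\M_*^+}\{G(e^{-\gamma}\omega)-\mu\,\omega(1)\}.
\end{equation}
The choice $\omega=\rho$ gives $\delta(\mu e^\gamma)\ge Q(\gamma)-\mu$. For arbitrary $\omega$, monotonicity of $G$, Lemma \ref{lem:fourier} and \eqref{eq:psi} give
\[
G(e^{-\gamma}\omega)\le G(e^{-\gamma}(\omega+\rho))\le Q(\gamma)+\kappa\big(3+\log(2+\omega(1))\big)\le Q(\gamma)+\mu\,(4+\omega(1)).
\]
This proves the upper bound.
\end{proof}

\section{Third-order $D_{\max}$ AEP for states}\label{sec:third}

In this section we prove Theorem \ref{thm:third}. We write $\delta_n,G_n,Q_n,\kappa_n$ for the quantities of Section \ref{sec:oneshot} attached to $\rho_n,\sigma_n$. For this pair, $\psi_t$ becomes $\psi_t^{\otimes n}$ and $w$ becomes $w^n$.

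\begin{lemma}\label{lem:w}
Suppose that $\rho$ and $\sigma$ do not commute. There are $t_1,c_1,C>0$ such that $w(t)\le e^{-c_1t^2}$ for $|t|\le t_1$, and such that the integral of $w^{n/2}$ over any interval of length $t_1$ is at most $Cn^{-1/2}$. Consequently $\kappa_n=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
By \eqref{eq:psi}, $w(t)=\E\cos(tY)$ for a random variable $Y$ that is not almost surely zero. Choose $t_1$ so that $c_1=\frac13\E[Y^2;\,|Y|\le1/t_1]$ is positive. Then $1-w(t)\ge c_1t^2$ for $|t|\le t_1$.

The function $\sqrt{1-w(t)}=2^{-1/2}\|\Delta_{\sigma,\sigma}^{it}\xi-\xi\|$ is even and subadditive. Let $t'$ maximize $w$ on a closed interval of length $t_1$. For $t$ in that interval,
\[
2\sqrt{1-w(t)}\ge\sqrt{1-w(t-t')}\ge\sqrt{c_1}\,|t-t'| .
\]
So $w(t)\le e^{-c_1(t-t')^2/4}$ there, which gives the integral bound. The bound on $\kappa_n$ follows because $k$ decays exponentially.
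\end{proof}

\begin{lemma}\label{lem:comm}
If $\rho$ and $\sigma$ commute, then $\delta(e^\gamma)=\Prob(L-Z_0>\gamma)$. Here $Z_0\ge0$ is independent of $L$, has distribution function $(1-e^{-z/2})^2$, and has mean $3$.
\end{lemma}

\begin{proof}
By \cite{PT}, $\xi=h^{1/2}\sigma^{1/2}$ for some $h\ge0$ affiliated with the centralizer of $\sigma$, and $L$ has the law of $\log h$ under $\rho$. The $\sigma$-preserving conditional expectation onto the abelian algebra generated by $h$ increases neither $\|a\|$ nor $\|\xi-a\sigma^{1/2}\|$. So $a=\min(h,e^\gamma)^{1/2}$ is optimal, and $\delta(e^\gamma)=\E(1-e^{(\gamma-L)/2})_+^2$. Finally $\E Z_0=\int_0^\infty(2e^{-z/2}-e^{-z})\,dz=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:third}]
If $V=0$, the pair commutes and $\delta_n(e^\gamma)=\Prob(Z_0<nD-\gamma)$. Lemma \ref{lem:dual} then gives $\Dm(\rho_n\|\sigma_n)=nD+O(1)$.

Let $V>0$. For any integrable $Z$ independent of $L_n$, the Berry--Esseen theorem \cite[XVI.5]{Fel} and the Lipschitz continuity of $\Phi$ give
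\[
\Prob(L_n-Z>\gamma)=1-\Phi\Big(\frac{\gamma-nD}{\sqrt{nV}}\Big)+O(n^{-1/2}),
\]
uniformly in $\gamma$. In the commuting case we apply this to $Z_0$ and use Lemma \ref{lem:comm}. In the noncommuting case, $Q_n(\gamma)=\Prob(L_n-Z_1>\gamma)$, where $Z_1$ has distribution function $f$ and mean zero. By Lemma \ref{lem:w} we may use Theorem \ref{thm:oneshot} with $\mu=C'n^{-1/2}$ for a large constant $C'$, and then shift $\gamma$ by $\log C'$. In both cases we obtain, uniformly in $\gamma$,
\begin{equation}\label{eq:BE}
\delta_n(n^{-\alpha}e^\gamma)=1-\Phi\Big(\frac{\gamma-nD}{\sqrt{nV}}\Big)+O(n^{-1/2}).
\end{equation}

Let $x=\Phi^{-1}(1-\eps)=-\Phi^{-1}(\eps)$, and for $c\in\R$ put
\begin{equation}\label{eq:lambda}
\gamma_n^*=nD+\sqrt{nV}\,x+\frac{T}{6V}(x^2-1),\qquad\lambda_n(c)=n^{-\alpha}e^{\gamma_n^*+c}.
\end{equation}
By \eqref{eq:BE}, $\delta_n(\lambda_n(c)/4)\to\eps$ for each $c$. Suppose that $c_-,c_+$ satisfy
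\begin{equation}\label{eq:bracket}
\delta_n(\lambda_n(c_+))\le\eps<\delta_n(\lambda_n(c_-))\qquad\text{for all large }n .
\end{equation}
Then parts ii) and iii) of Lemma \ref{lem:dual} yield
\begin{equation}\label{eq:conclude}
c_-\le\Dm(\rho_n\|\sigma_n)-\gamma_n^*+\alpha\log n+\log(1-\eps)\le c_++o(1).
\end{equation}
By \eqref{eq:BE} and $\Phi'(x)>0$, condition \eqref{eq:bracket} holds once $c_+$ and $-c_-$ are large enough.
\end{proof}

\section{The constant term}\label{sec:const}

To prove Theorem \ref{thm:const} we need $\delta_n$ up to $o(n^{-1/2})$. Until the final proof of this section, $\rho$ and $\sigma$ are noncommuting and satisfy the hypotheses of that theorem. We fix a sequence $\gamma_n=nD+\sqrt{nV}\,x+O(1)$ and put
\[
p=\frac{e^{-x^2/2}}{\sqrt{2\pi V}},\qquad m(\theta)=1-\frac{I(\theta)}V,\qquad\mathcal D=\frac12\int_0^1\big[(x^2-1)m(\theta)-\log(1-m(\theta))\big]d\theta .
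\]

\subsection{The Gaussian limit}
Near $t=0$, the integral \eqref{eq:fourier} involves the vectors
\[
\Psi_n(s)=e^{-is\gamma_n/\sqrt n}\,\psi_{s/\sqrt n}^{\otimes n}\in\F_n .
\]
We replace their integral by a positive element. Define
\[
R_n=\int_0^{n^{-1/4}}e^{-it\gamma_n}u_t^{\otimes n}\,dt,\qquad\beta_n=\frac{n^{3/4}}{2\pi}\,\rho_n^{1/4}R_nR_n^*\rho_n^{1/4},\qquad B_n=\rho_n^{1/4}\beta_n\rho_n^{1/4}.
\]
Then $B_n$ is a normal positive functional, dominated by a multiple of $\rho_n$. For $a\in\N$ let $\ell(a)=V^{-1/2}\lan a^*\xi,(L-D)\xi\ran$.

\begin{lemma}\label{lem:limit}
The vectors $\beta_n$ and $\frac1{2\pi}\int_{|s|\le t_1\sqrt n}\Psi_n(s)\,ds$ converge in $\F$ to the same limit. The functional $\ell$ is Hermitian. There is a normal positive functional $B$ on $\A$ such that
\begin{equation}\label{eq:char}
B(W(A))=p\,\exp\Big(ix\,\ell(A)-\tfrac12\big(\rho(A^2)-\ell(A)^2\big)\Big),
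\end{equation}
and such that, for every $\U$ and every bounded sequence $a_n\in\N^{\otimes n}$,
\begin{equation}\label{eq:transfer}
\lim_\U B_n(a_n)=B\big(\Theta((a_n))\big),\qquad\lim_\U\rho_n(a_n)=\rho_\infty\big(\Theta((a_n))\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $a_t=(u_t-P)/(it)$. By \eqref{eq:psi}, $\xi a_t\to L\xi$ in norm as $t\to0$. The identity
\[
\rho^{-it}\,(u_t-P)\xi\,\rho^{it}=\big(\xi(u_{-t}-P)P\big)^*
\]
gives $\|a_t\xi\|\le\|L\xi\|$. By \eqref{eq:KMS}, $(\psi_t-\xi)/(it)$ therefore converges in norm. By \eqref{eq:psi} its limit has the form $D\xi+\sqrt V\,y$ with $y\in K_0$. From $\psi_t^*=\Delta_{\rho,\rho}^{it}\psi_{-t}$ we get $y=y^*$. For $a\in\N$ we have $\tr(\xi a_t\xi a)=\lan a^*\xi,\xi a_t\ran$, and letting $t\to0$ gives
\[
\lan y,\rho^{1/4}a\rho^{1/4}\ran=\ell(a).
\]
In particular $\ell$ is Hermitian.

Apply \eqref{eq:coh} to $\phi_n=e^{-isD/\sqrt n}\psi_{s/\sqrt n}$. This gives
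\[
\Psi_n(s)\to\Psi(s):=e^{-isx\sqrt V-Vs^2/2}\Exp(is\sqrt V\,y).
\]
By Lemma \ref{lem:w}, $\|\Psi_n(s)\|\le e^{-c_1s^2/2}$ for $|s|\le t_1\sqrt n$. Moreover $\rho^{1/4}u_tu_{t'}^*\rho^{1/4}=\Delta_{\rho,\rho}^{it'}\psi_{t-t'}$, so
\[
\beta_n=\frac1{2\pi}\int_0^1\Delta_\infty^{irn^{-1/4}}\int_{-rn^{1/4}}^{(1-r)n^{1/4}}\Psi_n(s)\,ds\,dr .
\]
By dominated convergence, both sequences in the statement tend to $\beta=\frac1{2\pi}\int_\R\Psi(s)\,ds$.

Define $B(a)=\lan\beta,\Delta_\infty^{1/4}a\Omega\ran$, and note that $B_n(a_n)=\lan\beta_n,\Delta_n^{1/4}a_n\xi^{\otimes n}\ran$. By \eqref{eq:KMS}, the vectors on the right of these inner products have norms at most $\|a\|$ and $\|a_n\|$. Replace $\beta$ by a vector $\beta'$ in the domain of $\Delta_\infty^{1/4}$, and $\beta_n$ by the projection of $\beta'$ to $\F_n$. The two expressions become $\lan\Delta_\infty^{1/4}\beta',a\Omega\ran$ and $\lan\Delta_\infty^{1/4}\beta',\tilde a_n\Omega\ran$. Letting $\beta'\to\beta$ proves that $B$ is normal and gives the first limit in \eqref{eq:transfer}. The second is immediate.

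Applying \eqref{eq:transfer} to lifts shows that $B(a^*a)\ge0$ for Weyl polynomials $a$, so $B$ is positive. Finally,
\[
B(W(A))=\frac{e^{-\rho(A^2)/2}}{2\pi}\int_\R e^{isx\sqrt V-Vs^2/2+s\sqrt V\ell(A)}\,ds ,
\]
which is \eqref{eq:char}.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $X_n=\log\Delta_{\rho_n,B_n}$.
\begin{enumerate}
\item[i)] $B_n(1)\to p$ and $D(B_n\|\rho_n)\to D(B\|\rho_\infty)<\infty$.
\item[ii)] Let $U_n\in\N^{\otimes n}$ be a bounded sequence with $\tilde U_n\to0$ weakly. Then $\lan\chi(X_n)B_n^{1/2},U_nB_n^{1/2}\ran\to0$ for every bounded continuous function $\chi$ on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first limit follows from \eqref{eq:char} and \eqref{eq:transfer}. Let $\nu_n$ be the spectral measure of $X_n$ in $B_n^{1/2}$, and let $\nu$ be that of $\log\Delta_{\rho_\infty,B}$ in $B^{1/2}$. We have
\begin{equation}\label{eq:tails}
\int e^z\,d\nu_n\le1,\qquad\int e^{-z/2}\,d\nu_n=\|\Delta_{B_n,\rho_n}^{3/4}\rho_n^{1/2}\|^2\le B_n(1)^{1/2}\|\beta_n\| .
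\end{equation}
The first bound is Lemma \ref{lem:basic} ii). The second is the inequality between the Petz--R\'enyi divergence of order $3/2$ and the sandwiched one of order $2$ \cite[Proposition 3.2]{Jen}. So the $\nu_n$ have uniformly exponential tails.

Fix $r>0$ and an ultrafilter $\U$. Put
\[
q_n(a)=B_n\big((1-a)^*(1-a)\big)+r\rho_n(aa^*),
\]
and define $q$ on $\A$ in the same way from $B$ and $\rho_\infty$. By Lemma \ref{lem:basic} i), $\inf q_n=\int\frac{re^z}{1+re^z}\,d\nu_n$, and likewise for $q$ and $\nu$. We claim that
\begin{equation}\label{eq:q}
\lim_\U\,\inf q_n=\inf q .
\end{equation}
For a Weyl polynomial $a$ we have $\lim_\U q_n(a^{(n)})=q(a)$. By density this gives ``$\le$''.

For the converse, choose $\chi\in C_c^\infty(\R)$ with $0\le\chi(z)\le(1+re^z)^{-1}$ and with equality on the right for $|z|\le R$. Write $\chi(z)=\int\hat\chi(t)e^{itz}\,dt$, and put $a_n=\int\hat\chi(t)\rho_n^{it}B_n^{-it}\,dt$. Then $\|a_n\|\le\|\hat\chi\|_1$ and $a_nB_n^{1/2}=\chi(X_n)B_n^{1/2}$. Hence
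\[
q_n(a_n)=\int\big[(1-\chi)^2+re^z\chi^2\big]d\nu_n\le\inf q_n+\nu_n(|z|>R),
\]
because the integrand never exceeds $1$. By \eqref{eq:transfer} and the Kadison--Schwarz inequality for $\Theta$,
\[
\lim_\U q_n(a_n)\ge q\big(\Theta((a_n))\big)\ge\inf q .
\]
Letting $R\to\infty$ proves \eqref{eq:q}.

Since $\U$ and $r$ are arbitrary, uniqueness of the Stieltjes transform and tightness give $\nu_n\to\nu$ weakly. By \eqref{eq:tails} the first moments converge to a finite limit. This is i).

For ii), first let $\chi(z)=(1+re^z)^{-1}$. For any Weyl polynomial $a$, Lemma \ref{lem:basic} i) and \eqref{eq:q} give
\[
\lim_\U\|a^{(n)}B_n^{1/2}-\chi(X_n)B_n^{1/2}\|^2\le q(a)-\inf q ,
\]
and the right side can be made arbitrarily small. On the other hand,
\[
\lim_\U\lan a^{(n)}B_n^{1/2},U_nB_n^{1/2}\ran=B\big(a^*\Theta((U_n))\big)=0 .
\]
This proves ii) for these $\chi$. By uniqueness of the Stieltjes transform and the Hahn--Banach theorem, the uniform closure of their span contains $C_0(\R)$. The general case follows by tightness.
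\end{proof}

\begin{lemma}\label{lem:gauss}
$D(B\|\rho_\infty)=p\,(\log p+\mathcal D)$. In particular $\mathcal D<\infty$.
\end{lemma}

\begin{proof}
We must show that $D(B/p\,\|\rho_\infty)=\mathcal D$. Let $E$ be the real span of finitely many linearly independent self-adjoint elements $A_j\in\N$ with $\rho(A_j)=0$. Let $\A_E$ be generated by the $W(A)$ with $A\in E$. Put
\[
C_{ij}=\rho(A_iA_j),\qquad\Sigma=\re C,\qquad C_\theta=\Sigma+i(2\theta-1)\im C ,
\]
and write $\ell$ for the real vector $(\ell(A_j))_j$. We have $C>0$, because $\rho$ is faithful on $\N$.

By the Stone--von Neumann theorem, $\A_E\cong B(L_2(\R^j))\,\overline\otimes\,L_\infty(\R^l)$ for some $j,l$, where the classical variables correspond to the kernel of $\im C$. On $\A_E$, the state $\rho_\infty$ is centered Gaussian with covariance $\Sigma$. By \eqref{eq:char}, $B/p$ is a normal Gaussian state with mean $x\ell$ and covariance $\Sigma-\ell\ell^{\mathsf T}$.

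The entropy of a normal Gaussian state with covariance $\Sigma'$ is
\begin{equation}\label{eq:S}
\mathsf S(\Sigma')=\frac12\int_0^1\log\det\big(\Sigma'+i(2\theta-1)\im C\big)\,d\theta+\text{const}.
\end{equation}
To see this, condition on the classical variables. The entropy splits into their differential entropy and the entropy of a Gaussian state whose covariance is the Schur complement. The determinant factors in the same way. Williamson's normal form then reduces \eqref{eq:S} to one mode with symplectic eigenvalue $\lambda\ge\frac12$. In that case
\[
\frac12\int_0^1\log\big(\lambda^2-(\theta-\tfrac12)^2\big)d\theta=(\lambda+\tfrac12)\log(\lambda+\tfrac12)-(\lambda-\tfrac12)\log(\lambda-\tfrac12)-1 ,
\]
which is the usual entropy \cite{HW} minus $1$.

Since $C>0$, minus the logarithm of the density of $\rho_\infty$ is a constant plus a quadratic form in the fields. Its expectation is thus an affine function of the symmetrized second moment matrix. This affine function dominates $\mathsf S$, by positivity of the relative entropy, and equals $\mathsf S$ at the interior point $\Sigma$. So it is the tangent to $\mathsf S$ at $\Sigma$. The second moment matrix of $B/p$ is $\Sigma+(x^2-1)\ell\ell^{\mathsf T}$. Put $m_E(\theta)=\ell^{\mathsf T}C_\theta^{-1}\ell$. By the matrix determinant lemma, the relative entropy on $\A_E$ is
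\[
\mathsf S(\Sigma)+\frac{x^2-1}2\int_0^1m_E\,d\theta-\mathsf S(\Sigma-\ell\ell^{\mathsf T})=\frac12\int_0^1\big[(x^2-1)m_E-\log(1-m_E)\big]d\theta .
\]

Now let $E$ increase. The left side increases to $D(B/p\,\|\rho_\infty)$, by martingale convergence of the relative entropy \cite{Kos}. On the right,
\[
m_E(\theta)=\sup_{0\ne a\in E+iE}\frac{|\ell(a)|^2}{\theta\rho(a^*a)+(1-\theta)\rho(aa^*)} .
\]
This increases to $m(\theta)$, since in \eqref{eq:I} replacing $a$ by $a-\rho(a)P$ preserves the numerator and does not increase the denominator. The integrand is a nonnegative increasing function of $m_E$, and $m_E$ is continuous in $\theta$. Monotone convergence for nets of lower semicontinuous functions finishes the proof. Finiteness of $\mathcal D$ follows from Lemma \ref{lem:entropy} i).
\end{proof}

\subsection{The limit of the dual problem}

\begin{prop}\label{prop:main}
For every $\mu>0$,
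\[
\limsup_{n\to\infty}\Big|\sqrt n\,\Big[\delta_n\Big(\frac{\mu e^{\gamma_n}}{\sqrt n}\Big)-Q_n(\gamma_n)\Big]-p\Big(\log\frac p\mu+\mathcal D-1+\Cp\Big)\Big|\le\mu .
\]
\end{prop}

\begin{proof}
Put $\Lambda_n(\omega)=\sqrt n\,[G_n(e^{-\gamma_n}\omega)-Q_n(\gamma_n)]$. By \eqref{eq:scaled}, which holds for every $\mu>0$, the quantity to be estimated is
\begin{equation}\label{eq:max}
\max_\omega\{\Lambda_n(\omega)-\mu\,\omega(1)\}.
\end{equation}
In Steps 1 and 2 we take $\omega\ge\rho_n$, and $v_t,\eta_t,N$ are as in Lemma \ref{lem:fourier} for the pair $\rho_n,\sigma_n$. All terms $o(1)$ are uniform in $\omega$.

{\bf Step 1. Localization to $\T$.}
For $t\in\T$, the operator $\sigma^{it}$ commutes with $\rho$. Hence $u_t$ is a unitary of $\N$ commuting with $\rho$, and $\psi_{t+t'}=u_t\psi_{t'}$. Put $U_{n,t}=e^{-it\gamma_n}u_t^{\otimes n}$. By \eqref{eq:fourier}, the interval $[t-t_1,t+t_1]$ contributes to $\Lambda_n(\omega)$ the amount
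\[
\int_{|s|\le t_1\sqrt n}k(t+s/\sqrt n)\,\tr\big(\eta_{t+s/\sqrt n}\,U_{n,t}\Psi_n(s)\big)\,ds .
\]
Replacing $k\eta$ by its value at $t$ costs $O(e^{-|t|}n^{-1/4}N^{3/2})$, by Lemma \ref{lem:fourier} and the Gaussian bound on $\Psi_n$. By Lemma \ref{lem:limit} we may then replace $\int\Psi_n$ by $2\pi\beta_n$.

If $\T=\frac{2\pi}d\Z$, we take $t_1=\pi/d$, so that these intervals cover $\R$. The bound $w(t)\le e^{-c_1t^2}$ holds on $[-t_1,t_1]$ for a suitable $c_1>0$, since $w<1$ there except at $0$. If $\T=\{0\}$, then $\sqrt n\int_{|t|>t_1}k\,w^{n/2}\,dt\to0$. Indeed, each compact interval contributes an exponentially small amount, and Lemma \ref{lem:w} controls the tail uniformly in $n$. Since $N^{3/2}=O(\omega(1))$, in both cases
\begin{equation}\label{eq:local}
\Lambda_n(\omega)=\sum_{t\in\T}2\pi k(t)\,\tr(\eta_tU_{n,t}\beta_n)+o(1)\,\omega(1).
\end{equation}

{\bf Step 2. Evaluation of the sum.}
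We have
\[
B_n(v_t)=\lan\Delta_{\omega,B_n}^{-it}B_n^{1/2},\Delta_{\rho_n,B_n}^{-it}B_n^{1/2}\ran ,
\]
and both vectors are differentiable in $t$ by Lemma \ref{lem:basic} ii). So the term $t=0$ of \eqref{eq:local} is
\[
\tr(\eta_0\beta_n)=\lim_{t\to0}\frac{B_n(v_t)-B_n(1)}{it}=D(B_n\|\rho_n)-D(B_n\|\omega).
\]
The term with $t\in\T\setminus\{0\}$ is $\frac{\pi}{i\sinh\pi t}\,[B_n(v_tU_{n,t})-B_n(U_{n,t})]$. Between vectors of the form $(\xi+\zeta/\sqrt n)^{\otimes n}$, the matrix elements of $U_{n,t}$ have modulus $(|\E e^{itL}|+o(1))^n$. As $L$ is non-lattice, $\tilde U_{n,t}\to0$ weakly. Lemma \ref{lem:entropy} ii), with $\chi=1$ and with $\chi(z)=e^{itz}$, now gives
\begin{equation}\label{eq:null}
B_n(U_{n,t})\to0,\qquad B_n\big(e^{-it\gamma_n}B_n^{it}\sigma_n^{-it}\big)\to0\qquad(t\in\T\setminus\{0\}).
\end{equation}

For $t\in\T$, the operator $\sigma_n^{it}$ commutes with $\rho_n$ and $R_n$, hence with $B_n$. So $t\mapsto e^{-it\gamma_n}B_n^{it}\sigma_n^{-it}$ is a unitary representation of $\T$ in the centralizer of $B_n$ on its support. Write it as $e^{it\vartheta_n}$, with $\vartheta_n$ in that centralizer and $0\le\vartheta_n\le d$. If $\T=\{0\}$, take $\vartheta_n=0$. Put
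\[
\tau_n=B_ne^{-\vartheta_n},\qquad Y=\log\Delta_{\omega,\tau_n}.
\]
Let $\vartheta_n$ act on vectors by right multiplication. It then commutes with $Y$, and $Y-\vartheta_n=\log\Delta_{\omega,B_n}$. Write $\lan\cdot\ran$ for expectation in the vector $B_n^{1/2}$. For $t\in\T$,
\[
B_n(v_tU_{n,t})=e^{-it\gamma_n}\tr(B_n\omega^{it}\sigma_n^{-it})=\lan e^{itY}\ran .
\]
So \eqref{eq:local} becomes
\begin{equation}\label{eq:LambdaS}
\Lambda_n(\omega)=D(B_n\|\rho_n)+\lan S(Y)-\vartheta_n\ran+o(1)\,\omega(1),
\end{equation}
where
\[
S(z)=z+\Pi(z),\qquad\Pi(z)=\sum_{t\in\T\setminus\{0\}}\frac{\pi e^{itz}}{i\sinh\pi t}.
\]

{\bf Step 3. A scalar problem.}
Let $h(\vartheta)=\max_z\{S(z)-\vartheta-e^{z-\vartheta}\}$, with maximizer $z(\vartheta)$. We claim that for every $c\in\R$,
\begin{equation}\label{eq:h}
B_n\big(h(\vartheta_n-c)\big)\to p\,(\Cp-1).
\end{equation}
If $\T=\{0\}$, then $z(\vartheta)=\vartheta$ and $h=-1$, and the claim is clear. Otherwise, by \eqref{eq:logistic} the Fourier transform of $f'$ is $2\pi k$, and Poisson summation gives
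\begin{equation}\label{eq:poisson}
S'=g,\qquad S(z)=d\sum_{j\in\Z}\big[f(z+jd)-f(jd)\big],
\end{equation}
with $g$ as in \eqref{eq:Cper}. The maximizer solves $\vartheta=z-\log g(z)$. Since $|f''|<f'$, we have $|g'|<g$. So this equation defines an increasing diffeomorphism that commutes with translation by $d$. Thus $h$ is continuous and $d$-periodic, and its mean is
\[
\frac1d\int_0^d(\Pi+\log g-g)\Big(1-\frac{g'}g\Big)dz=-1+\frac1d\int_0^d(1+\Pi')\log g\,dz=\Cp-1 .
\]
Here we integrated by parts and used that $\Pi$ has mean $0$ and $g$ has mean $1$. By \eqref{eq:null}, $B_n(e^{it\vartheta_n})\to0$ for $t\in\T\setminus\{0\}$. Approximating $h$ by trigonometric polynomials proves \eqref{eq:h}.

{\bf Step 4. Upper and lower bounds.}
Let $0<\mu'<\mu$. Lemma \ref{lem:basic} ii) gives $\omega(1)\ge\lan e^{Y-\vartheta_n}\ran$. So for large $n$ and all $\omega\ge\rho_n$, \eqref{eq:LambdaS} implies
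\begin{align*}
\Lambda_n(\omega)-\mu\,\omega(1)&\le D(B_n\|\rho_n)+\lan S(Y)-\vartheta_n-\mu'e^{Y-\vartheta_n}\ran\\
&\le D(B_n\|\rho_n)+B_n\big(h(\vartheta_n-\log\mu')\big)-B_n(1)\log\mu' .
\end{align*}
An arbitrary $\omega$ can be replaced by $\omega+\rho_n$ at a cost of at most $\mu$, because $\Lambda_n$ is increasing. Apply Lemmas \ref{lem:entropy} and \ref{lem:gauss} and \eqref{eq:h}, and let $\mu'\uparrow\mu$. The upper limit of \eqref{eq:max} is then at most $p(\log\frac p\mu+\mathcal D-1+\Cp)+\mu$.

For the lower bound let $\omega'=\tau_n\exp z(\vartheta_n-\log\mu)$. Its mass is bounded uniformly in $n$. With $Y'=\log\Delta_{\omega',\tau_n}$ we have
\[
\lan S(Y')-\vartheta_n\ran-\mu\,\omega'(1)=B_n\big(h(\vartheta_n-\log\mu)\big)-B_n(1)\log\mu .
\]
Take $\omega=\omega'+\rho_n$. Then $\lan S(Y)\ran\ge\lan S(Y')\ran$. For $\T=\{0\}$ this is the inequality $D(B_n\|\omega)\le D(B_n\|\omega')$. Otherwise it follows term by term from \eqref{eq:poisson} and Lemma \ref{lem:basic} i). The sum and the expectation can be interchanged because all terms in \eqref{eq:poisson} have the sign of $z$, and $|S(z)|\le|z|+O(1)$. By \eqref{eq:LambdaS}, the lower limit of \eqref{eq:max} is at least $p(\log\frac p\mu+\mathcal D-1+\Cp)-\mu$.
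\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Since $L$ is non-lattice, $V>0$. Esseen's theorem \cite[XVI.4, Theorem 1]{Fel} gives
\[
\Prob\big(L_n\le nD+\sqrt{nV}\,z\big)=\Phi(z)+\frac{T(1-z^2)\Phi'(z)}{6V^{3/2}\sqrt n}+o(n^{-1/2}),
\]
uniformly in $z$. Use the notation \eqref{eq:lambda}, and let $p=\Phi'(x)/\sqrt V$ as before. For any integrable $Z$ independent of $L_n$, dominated convergence yields
\begin{equation}\label{eq:edge}
\sqrt n\,\big[\Prob(L_n-Z>\gamma_n^*+c)-\eps\big]\to-p\,(c+\E Z).
\end{equation}
We claim that for every $c\in\R$,
\begin{equation}\label{eq:final}
\sqrt n\,\big[\delta_n(\lambda_n(c))-\eps\big]\to p\,(c_*-c).
\end{equation}
For commuting pairs this follows from Lemma \ref{lem:comm} and \eqref{eq:edge}.

For noncommuting pairs, apply Proposition \ref{prop:main} with $\gamma_n=\gamma_n^*+c-\log\mu$. By \eqref{eq:edge} with $Z=Z_1$, we have $\sqrt n\,[Q_n(\gamma_n)-\eps]\to p(\log\mu-c)$. So every limit point of the left side of \eqref{eq:final} lies within $\mu$ of $p(\log p+\mathcal D-1+\Cp-c)$, and $\mu>0$ is arbitrary. Substituting the definitions of $p$, $\mathcal D$ and $m$ gives
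\[
\log p+\mathcal D-1+\Cp=-\frac32-\frac12\int_0^1\log\big(2\pi I(\theta)\big)d\theta-\frac{x^2-1}{2V}\int_0^1I(\theta)\,d\theta+\Cp=c_* .
\]
The integrals are finite because $0\le I\le V$ and $\mathcal D<\infty$. This proves \eqref{eq:final}.

By \eqref{eq:final}, condition \eqref{eq:bracket} holds whenever $c_-<c_*<c_+$. The theorem follows from \eqref{eq:conclude}.
\end{proof}

\section{Application: Comparison with hypothesis testing}\label{sec:app}

Recall that $D_H^\eps(\rho\|\sigma)=-\log\inf\{\sigma(a):0\le a\le1,\ \rho(a)\ge1-\eps\}$. For density matrices with $s(\rho)\le s(\sigma)$ and $V>0$, \cite[Theorem 2.1]{GW} states that
\[
D_H^\eps(\rho_n\|\sigma_n)=nD+\sqrt{nV}\,\Phi^{-1}(\eps)+\tfrac12\log n+O(1),
\]
uniformly for $\eps$ in compact subsets of $(0,1)$. Subtracting the expansion of Theorem \ref{thm:third} gives the gap between the two divergences.

\begin{cor}
Let $\rho,\sigma$ be finite-dimensional density matrices with $s(\rho)\le s(\sigma)$ and $V>0$, and let $\eps\in(0,1)$. Then
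\[
D_H^{1-\eps}(\rho_n\|\sigma_n)-\Dm(\rho_n\|\sigma_n)=
\begin{cases}
\frac12\log n+O(1)&\text{if }\rho\sigma=\sigma\rho,\\
\log n+O(1)&\text{otherwise.}
\end{cases}
\]
\end{cor}

The one-shot bound of \cite[Theorem 12]{RLD} implies $D_H^{1-\eps-\mu}\le\Dm+\log(1/\mu^2)$, and it is shown there to be tight on pure states. Take $\mu=n^{-1/2}$. Under the hypotheses of the corollary, the two expansions show that this inequality is tight up to $O(1)$ for $\rho_n,\sigma_n$ exactly when $\rho$ and $\sigma$ do not commute.

\end{document}
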